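# A Short Proof of the Complexity Bounds for Bayesian Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian partition model groups the states of a discrete variable into levels and gives each level its own Dirichlet-multinomial. Its marginal likelihood is a sum over all groupings. Koivisto and Sood (2005) bounded the time and space needed for this sum by designing and analyzing two dynamic programs. We derive both pairs of bounds from one fact about long multiplication of polynomials, applied once with a factor for each state and once with a factor for each level. The bound for monotone partitions follows by discarding more terms. The first product also yields an explicit formula that improves the state-wise bounds when there are more levels than response values. For a binary response, $m$ records and $\ell$ levels, the factor $m^{2\ell-2}$ in the running time drops to $m^{\ell}$, and the space drops to $O(m^2)$.

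## 1. Introduction

A conditional probability table is hard to learn when it has many rows and few observations per row. A standard remedy is to let rows share their parameters, for example through decision trees (Friedman & Goldszmidt, 1996) or decision graphs (Chickering et al., 1997). Since the pattern of sharing is unknown, a Bayesian analysis should average over it.

Koivisto and Sood (2005) showed how to compute this average exactly. Their main result, collected below as Theorem 3.1, consists of time and space bounds for a *state-wise* and a *level-wise* algorithm. They point out that both are forms of variable elimination, but each gets its own auxiliary functions, recurrence, and cost analysis.

Related computations are well known. Fearnhead (2005) treats discrete mixtures by a recursion over sufficient statistics. Lin et al. (2009) integrate the likelihood of a two-component mixture by expanding it with the parameters of one component set to one. Section 4.1 uses their device for any number of components. Kohonen and Corander (2013) write sums over partitions as iterated subset convolutions, and Maennel (2020) extracts squarefree coefficients of a product of polynomials for latent Dirichlet allocation. Section 4.2 uses the same encoding. Inclusion–exclusion gives asymptotically faster level-wise algorithms, with longer proofs (Björklund et al., 2007, 2009).

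Our question is whether the two algorithms need separate analyses. They do not: a single operation count for truncated multiplication (Lemma 4.1) gives all four bounds, and correctness is the distributive law. This simplification is modest, because the original arguments are already short and the two encodings are known. It concerns the theorem as a whole. For the level-wise half alone, the proof by subset convolution is about as short as ours.

As an example, take two states, two levels, a binary response, and uniform priors. Suppose the first state shows one success and the second one failure. These data have probability $1/6$ if the states share a level and $1/4$ otherwise, so the average is $5/24$. Now consider the products

$$
\Big(\frac12+\frac{z_1}{2}\Big)\Big(\frac12+\frac{z_2}{2}\Big)
\qquad\text{and}\qquad
\Big(1+\frac{z_1}{4}+\frac{z_2}{4}+\frac{z_1z_2}{24}\Big)^2 .
$$

The first has one factor per state. It gives $5/24$ when the monomials $1,z_1,z_2,z_1z_2$ are replaced by the likelihoods $\frac16,\frac14,\frac14,\frac16$. The second has one factor per level, and $5/24$ is its coefficient of $z_1z_2$.

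Sections 2 and 3 fix the model and state the theorem. Section 4 contains the whole proof. Sections 5 and 6 treat monotone partitions and the improved bound, and Section 7 compares the proofs.

## 2. Preliminaries

The data $(\mathbf x,\mathbf y)$ are $m\ge1$ records, each with a state in $\mathcal X=\{1,\dots,q\}$ and a response in $\{1,\dots,r\}$. Let $N_{jk}$ count the records with state $j$ and response $k$. Put

$$
N_j=(N_{j1},\dots,N_{jr}),\qquad N(S)=\sum_{j\in S}N_j,\qquad n=N(\mathcal X).
$$

Vectors are compared coordinatewise. For a vector $a$ of nonnegative integers we write

$$
|a|=\sum_i a_i,\qquad z^a=\prod_i z_i^{a_i},\qquad \tau(a)=\prod_i(a_i+1).
$$

Thus $\tau(a)$ is the number of integer vectors $e$ with $0\le e\le a$.

As in the original analysis, an arithmetic operation, a table lookup, and an evaluation of the gamma function each take constant time. Space means working space beyond the input.

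## 3. Partition Models

A *partition* is a map $L\colon\mathcal X\to\{1,\dots,\ell\}$ from states to *levels*. Level $h$ has a probability vector $\lambda_h\sim\text{Dirichlet}(\alpha_{h1},\dots,\alpha_{hr})$, and $L,\lambda_1,\dots,\lambda_\ell$ are independent. Given these, the responses are independent, and a record with state $j$ draws its response from $\lambda_{L(j)}$. The model has $\ell\le q$. We assume $\ell,r\ge2$, since the other cases are trivial.

The likelihood is $\prod_h\lambda_h^{M_h}$, where $M_h=N(L^{-1}(h))$ is the count vector of level $h$. Taking expectations gives

$$
p(\mathbf y\mid\mathbf x)=\sum_L p(L)\prod_{h=1}^{\ell}\mu_h(M_h). \tag{1}
$$

Here, with $\alpha_h=\sum_k\alpha_{hk}$, the Dirichlet moments are

$$
\mu_h(a)=\mathbb E\,\lambda_h^{a}=\frac{\Gamma(\alpha_h)}{\Gamma(\alpha_h+|a|)}\prod_{k=1}^r\frac{\Gamma(\alpha_{hk}+a_k)}{\Gamma(\alpha_{hk})}. \tag{2}
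$$

**Definition 3.1** *The prior is* state-wise modular *if $p(L)=\prod_j\rho_{jL(j)}$, where $\rho_{jh}\ge0$ and $\sum_h\rho_{jh}=1$. It is* level-wise modular *if $p(L)=\prod_h\psi_h(L^{-1}(h))$ for nonnegative set functions $\psi_h$.*

**Theorem 3.1 (Koivisto & Sood, 2005)** *The probability $p(\mathbf y\mid\mathbf x)$ can be computed exactly*

*(a) under a state-wise modular prior, in time $O(\min\{m,q\}(m/r)^{(\ell-1)r})$ and space $O((m/r)^{(\ell-1)r})$;*

*(b) under a level-wise modular prior, in time $O(rm+r\ell2^q+\ell3^q)$ and space $O(2^q)$.*

The constants in (b) are absolute. Those in (a) must depend on $\ell$ and $r$: otherwise, for $m=q=r$, there would be no time to read the prior. Section 4.1 makes this dependence explicit.

## 4. One Exact Approach

Both algorithms are the following procedure.

**Lemma 4.1** *Let $b$ be a vector of $d$ nonnegative integers. Consider a product of polynomials in $d$ variables, each given as a list of terms $cz^a$ with $a\le b$. Its coefficients at all exponents $e\le b$ can be computed in space $O(\tau(b))$, using time $O(\tau(b))$ per factor and $O(d+\tau(b-a))$ per term $cz^a$.*

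**Proof:** Start from $1$ and multiply by one factor at a time. Exponents never decrease, so we need to keep only those that are at most $b$. If the array $A$ holds the current coefficients, the next array $A'$, initially zero, is filled by performing

$$
A'[a+e]\leftarrow A'[a+e]+c\,A[e]
$$

for every term $cz^a$ of the next factor and each of the $\tau(b-a)$ vectors $0\le e\le b-a$. Array addresses are linear in $e$, so after $O(d)$ preparation, nested loops over the coordinates with $a_i<b_i$ take constant amortized time per update. □

### 4.1. The State-Wise Algorithm

**Proof of Theorem 3.1(a):** Let each of $z_1,\dots,z_\ell$ be a vector of $r$ variables. In the product below, choosing one term per factor means choosing a level for each state. Hence

$$
P(z_1,\dots,z_\ell):=\prod_{j=1}^q\sum_{h=1}^{\ell}\rho_{jh}z_h^{N_j}=\sum_Lp(L)\prod_{h=1}^{\ell}z_h^{M_h}. \tag{3}
$$

A factor with $N_j=0$ equals $1$. This leaves at most $\min\{m,q\}$ factors of $\ell$ terms each. They can be listed in time $O(m\min\{m,q\})$ and space $O(m)$ by comparing each record with the states already seen.

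Set $z_\ell=(1,\dots,1)$. This loses nothing, because $M_\ell=n-\sum_{h<\ell}M_h$. Lemma 4.1 with $b=(n,\dots,n)$ now gives every coefficient, and the inequality of arithmetic and geometric means gives

$$
\tau(b)=\prod_{k=1}^r(n_k+1)^{\ell-1}\le B:=(1+m/r)^{(\ell-1)r}.
$$

Multiply each nonzero coefficient by the corresponding $\prod_h\mu_h(M_h)$ and add the results. By (3), this is the sum (1). Expansion and summation take time $O(\ell\min\{m,q\}(\ell r+B)+\ell rB)$ and space $O(\ell r+B)$, with absolute constants. For fixed $\ell$ and $r$ these are the claimed bounds. □

### 4.2. The Level-Wise Algorithm

**Proof of Theorem 3.1(b):** Now let $z_1,\dots,z_q$ be single variables. Put $z^S=\prod_{j\in S}z_j$ and $w_h(S)=\psi_h(S)\,\mu_h(N(S))$. We have $z^{S_1}\cdots z^{S_\ell}=z^{\mathcal X}$ exactly when each state lies in just one $S_h$. So by (1), $p(\mathbf y\mid\mathbf x)$ is the coefficient of $z^{\mathcal X}$ in

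$$
\prod_{h=1}^{\ell}\ \sum_{S\subseteq\mathcal X}w_h(S)\,z^S. \tag{4}
$$

Lemma 4.1 with $b=(1,\dots,1)$ finds it in space $O(2^q)$. The time per factor is of the order

$$
\sum_{S\subseteq\mathcal X}\big(q+2^{q-|S|}\big)=q2^q+3^q=O(3^q).
$$

It remains to tabulate each $w_h$ when its turn comes. Start from $\psi_h$. For each column of $N$, and for the column of row totals, form all $2^q$ subset sums by one addition each and multiply in the corresponding ratio from (2). This takes time $O(r2^q)$ per level and space $O(2^q)$. Forming $N$ takes time $O(m+qr)$.¹ □

¹ Storing $N$ also fits the bounds. If $r\le q$, it occupies at most $q^2=O(2^q)$ cells. Otherwise, recount $q$ columns at a time as they are needed, in $\ell\lceil r/q\rceil\le2r$ passes over the data.

## 5. Monotone Partitions

Let $\prec$ be any partial order on $\mathcal X$. Let $\mathcal D$ be the family of *down-sets*, that is, sets containing all predecessors of their members. Koivisto and Sood (2005) work with product orders and count the complements of these sets, so their estimates apply to $|\mathcal D|$ unchanged.

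**Definition 5.1** *A partition is* monotone *if $j\prec j'$ implies $L(j)\le L(j')$. A prior is* monotone level-wise modular *if it equals $\prod_h\psi_h(L^{-1}(h))$ on monotone partitions and vanishes elsewhere.*

We now recover their bound for such priors. Here $N$ is given, and subsets are bit masks with constant-time operations.

**Proposition 5.1** *Under a monotone level-wise modular prior, $p(\mathbf y\mid\mathbf x)$ can be computed in $O(\ell|\mathcal D|^2)$ steps. A step involves at most one evaluation of a weight $w_h(S)$ and takes time $O(r)$.*

**Proof:** Multiply out (4) in the order $h=1,\dots,\ell$, keeping after each factor only the monomials $z^U$ with $U\in\mathcal D$. Discarding monomials is a linear operation. Hence the term of a partition $L$ survives exactly when all the sets $\{j:L(j)\le h\}$ are down-sets, which says that $L$ is monotone. Each factor costs one step per pair $T,U\in\mathcal D$: if $T\subseteq U$, we compute $w_h(U\setminus T)$ from $N(U)-N(T)$ and make one update.

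To list $\mathcal D$ with its count vectors, start from $\{\emptyset\}$ and take the states in an order extending $\prec$. At state $j$, append $T\cup\{j\}$ for each previously listed $T$ containing all predecessors of $j$. This takes $O(q^2+q|\mathcal D|)$ steps, and $q<|\mathcal D|$ because every initial segment of the order is a down-set. □

## 6. Many Levels

Equations (1) and (3) say that $p(\mathbf y\mid\mathbf x)=\mathbb E\,P(\lambda_1,\dots,\lambda_\ell)$. Section 4.1 removed $r$ of the $\ell r$ variables by using the known response totals. We can instead remove $\ell$ variables by using $\sum_k\lambda_{hk}=1$, and then integrate by a classical product rule (see, e.g., Stroud, 1971). We have not seen the resulting bound stated before.

**Proposition 6.1** *For fixed $\ell$ and $r$ and a state-wise modular prior, $p(\mathbf y\mid\mathbf x)$ can be computed exactly in time $O(\min\{m,q\}\,m^{\ell(r-1)})$ and space $O(m^r)$.*

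**Proof:** Let $G$ consist of the $(m+1)^{r-1}$ vectors $v\in\mathbb Z^r$ whose coordinates sum to $1$ and whose first $r-1$ coordinates lie in $\{0,\dots,m\}$. For $v\in G$ let

$$
I_v(u)=\prod_{k=1}^{r-1}\ \prod_{\substack{0\le i\le m\\ i\ne v_k}}\frac{u_k-i}{v_k-i}.
$$

After the substitution $\lambda_{hr}=1-\sum_{k<r}\lambda_{hk}$, the polynomial $P$ has degree at most $m$ in each remaining variable. It therefore equals its Lagrange interpolant on $G^\ell$. Taking expectations and using independence gives

$$
p(\mathbf y\mid\mathbf x)=\sum_{v^{(1)},\dots,v^{(\ell)}\in G}P(v^{(1)},\dots,v^{(\ell)})\prod_{h=1}^{\ell}\mathbb E\,I_{v^{(h)}}(\lambda_h). \tag{5}
$$

The $m+1$ univariate Lagrange polynomials can be expanded in time and space $O(m^2)$: expand $\prod_{i=0}^m(t-i)$, divide it by each linear factor, and normalize. Each $\mathbb E\,I_v(\lambda_h)$ is then a linear combination of $|G|$ moments (2), so all these weights take time $O(m^{2(r-1)})$ and space $O(|G|)$.

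Next tabulate $v^{N_j}$ for all $v\in G$ and all observed states $j$. This needs $O(m)$ multiplications per $v$, hence time and space $O(m^r)$. By the product form in (3), each of the $|G|^\ell$ terms of (5) now costs $O(\min\{m,q\})$. The bounds follow because $2\le r\le2(r-1)\le\ell(r-1)$. □

For $\ell\ge r$, and so for every binary response, this proves Theorem 3.1(a) a second time, without Lemma 4.1. For $\ell>r$ it saves a factor of order $m^{\ell-r}$ in time.

## 7. Discussion

The original proof of Theorem 3.1 uses a recurrence on count matrices, a count of the matrices that partitions can produce, a second recurrence on families of subsets, and a second cost analysis. Here the recurrences are replaced by the products (3) and (4), each checked by inspection, and both cost analyses become evaluations of $\tau$. The algorithms of Section 4 perform essentially the same arithmetic as the original ones, so the saving is in the proof.

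The product form also keeps the parameters $\lambda_h$ in view, whereas the original recurrence starts after they have been integrated out. This is what allows Proposition 6.1. Together with Theorem 3.1(a), it gives time $O(\min\{m,q\}\,m^{\ell r-\max\{\ell,r\}})$ for all fixed $\ell$ and $r$. We do not know whether this exponent can be lowered.

All our bounds count exact arithmetic operations, and we have run no experiments. Formula (5) can have large terms of both signs, so a floating-point implementation would need better interpolation nodes.
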